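\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\st}{\mathrm{st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Efficient Inference in Two-sided Matching without Transfers: One Market, Many Colleges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how precisely the preferences of students and colleges can be learned from one stable matching of $n$ students. We derive the exact likelihood of the college-optimal stable matching, which is an integral of a determinant over admission cutoffs. In regular parametric models, the resulting posterior is asymptotically normal, is efficient, and has correct frequentist coverage whenever college sizes grow faster than $\log n$. The number of colleges can therefore be as large as $o(n/\log n)$, and their unobserved cutoffs cause no incidental parameter bias. The posterior used in applied work conditions only on stability. We show that it is valid under every equilibrium selection when college sizes grow faster than $\sqrt n\log n$, and that its coverage can tend to zero when they grow more slowly than $\sqrt n$. One rejection step turns the usual Gibbs sampler into a sampler for the exact posterior.
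\end{abstract}

\section{Introduction}

Students and colleges, pupils and schools, and doctors and hospitals meet in markets where both sides choose and prices play little role. A researcher typically sees one such market, and sees only who went where. He, Sinha, and Sun (2024), henceforth HSS, show that these data identify the preferences of both sides when there is a continuum of students and a fixed number of colleges. They estimate a parametric version of their model with a Gibbs sampler, which they support by simulations. This paper takes up the questions that remain. How much information does one \emph{finite} market contain? Is there an estimator that extracts all of it and comes with valid confidence intervals?

There are three obstacles. First, students compete for seats, so their matches are dependent. Second, a finite market can have several stable matchings. The Gibbs sampler treats the probability that the observed matching is stable as a likelihood, but these probabilities do not sum to one. Third, every full college has an unobserved cutoff, and colleges are often numerous. The application in HSS has $n=9{,}304$ students and $C=125$ schools, of which 35 are full, while $\sqrt n\approx96$. In nonlinear panel models, $\sqrt n$ nuisance parameters are enough to invalidate standard inference.

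Our starting point is an identity that holds in every finite market. Let $\sigma_{ic}(\theta,\delta)$ be the probability that $c$ is student $i$'s best feasible option when the preference parameter is $\theta$ and the cutoffs are $\delta$. This is the match probability studied by HSS. For any matching $\mu$,
\[
\PP_\theta(\mu\text{ is the college-optimal stable matching})=\int \det H(\mu,\theta,\delta)\,\prod_{i=1}^n\sigma_{i\mu(i)}(\theta,\delta)\,d\delta .
\]
The product is the likelihood of independent students facing given cutoffs. The matrix $H$ is built from first derivatives of the $\sigma_{ic}$, and it records where each college's marginal student would go if she were rejected.

The main result, Theorem~\ref{thm:main}, concerns the posterior based on this likelihood. If every college's size grows faster than $\log n$, the market is locally asymptotically normal, the posterior median is efficient, and credible intervals are confidence intervals. Preferences on both sides are unknown and heterogeneous, and their shocks may be correlated. The efficiency bound is that of $n$ independent students with one fixed effect per full college. No bias correction is needed, even when $C$ is nearly proportional to $n$.

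We then determine, up to a logarithmic factor, the college size at which the existing method is guaranteed to work. If sizes grow faster than $\sqrt n\log n$, it is valid and attains the same variance whichever stable matching is observed (Theorem~\ref{thm:robust}). This covers a fixed number of colleges. If sizes grow more slowly than $\sqrt n$, its coverage can tend to zero in a correctly specified probit model (Proposition~\ref{prop:fail}).

The proof of the main result never calculates a bias. The integrand above is the true joint density of the matching and its cutoffs, so market clearing confines it to a small box. On that box it is strongly log-concave, and dimension-free concentration shows that the log likelihood is nearly quadratic in $\theta$ with nonrandom curvature. A likelihood must sum to one for every $\theta$, and this forces the score to be centered and normal.

\paragraph{Related Literature.} HSS and Agarwal and Somaini (2025) establish identification from population match probabilities. Table~\ref{tab:lit} summarizes the work on inference. Bayesian estimators that condition on stability go back to Logan, Hoff, and Newton (2008) and, in a model with a unique stable matching, S\o rensen (2007). We know of no earlier efficiency bound or Bernstein--von Mises theorem for a single finite market with unknown heterogeneous preferences on both sides, even for fixed $C$.

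\begin{table}[h]
\centering\footnotesize
\caption{Inference in Matching Models without Transfers}\label{tab:lit}
\begin{tabular}{p{0.29\textwidth}p{0.32\textwidth}p{0.29\textwidth}}
\toprule
 & Setting & Result\\
\midrule
Menzel (2015) & One-to-one & Estimation from a sample of the limit market\\
Diamond and Agarwal (2017) & Homogeneous preferences on both sides & Asymptotic inference\\
Agarwal and Somaini (2018); Fack, Grenet, and He (2019) & Known priorities, fixed $C$ & Estimation of student preferences\\
Kim et al.\ (2019) & Homogeneous college preferences & Monte Carlo tests\\
Schwartz and Song (2024) & Strongly correlated college preferences & Law of large numbers\\
\emph{This paper} & Both sides heterogeneous, $C=o(n/\log n)$ & Efficiency bound and efficient inference\\
\bottomrule
\end{tabular}
\end{table}

Integral formulas for the probability of stability under uniformly random preferences are due to Knuth (1976) and Pittel (1989). Closest to our formula is Mauras (2020), who obtains the law of the optimal stable matching in a class of one-to-one markets by inclusion--exclusion. We combine the cutoffs of Azevedo and Leshno (2016), the rotations of Irving and Leather (1986), and the matrix-tree theorem of Tutte (1948).

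Our results also relate to the incidental parameter problem (Neyman and Scott, 1948; Hahn and Newey, 2004). Lancaster (2002) and Arellano and Bonhomme (2009) reduce its bias by integrating fixed effects against suitably chosen weights. In a matching market, equilibrium supplies the weight $\det H$, and that weight is exact.

Section~\ref{sec:model} presents the model and its likelihood. Section~\ref{sec:inf} gives the results on inference, Section~\ref{sec:fail} gives the counterexample, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Model}\label{sec:model}

There are $n$ students and a set of colleges $\bfC=\{1,\dots,C\}$. College $c$ has $q_c\ge1$ seats. Student $i$ has covariates $x_i$ and utility $u_{ic}\in[-\infty,\infty)$ for college $c$. The outside option, denoted by $0$, gives $u_{i0}=0$. College $c$ has responsive preferences, ranks students by scores $v_{ci}$, and finds $i$ unacceptable if $v_{ci}<0$.

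The types $(x_i,u_i,v_i)$ are independent across students but need not be identically distributed. The law of $(u_i,v_i)$ given $x_i$ is known up to $\theta\in\Theta\subset\mathbb R^p$, and the law of $x_i$ does not depend on $\theta$. Given $x_i$, each $v_{ci}$ has a density, and the finite values among $u_{i0},\dots,u_{iC}$ are almost surely distinct. The researcher observes $x=(x_i)_i$, the capacities, and one stable matching.

\subsection{Stable Matchings and Cutoffs}

At cutoffs $\delta\in[0,\infty)^C$, college $c$ is \emph{feasible} for $i$ if $v_{ci}\ge\delta_c$. The outside option is always feasible. Student $i$'s \emph{demand}, $\mu_\delta(i)$, is her best feasible option. Let
\[
\sigma_{ic}(\theta,\delta)=\PP_\theta(\mu_\delta(i)=c\mid x_i),\qquad c\in\bfC\cup\{0\}.
\]

A matching $\mu$ assigns each student to an element of $\bfC\cup\{0\}$ and respects capacities. Let $B(\mu)$ be its set of full colleges. The cutoff of a full college is the lowest score among its students, and the student with this score is \emph{marginal}. Other colleges have cutoff zero. The matching is stable if and only if its cutoffs satisfy $\delta\ge0$ and $\mu=\mu_\delta$. One stable matching has the highest cutoff at every college. This is the \emph{college-optimal} matching, which results from deferred acceptance when colleges make the offers (Gale and Shapley, 1962; Azevedo and Leshno, 2016).

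\subsection{The Likelihood of a Stable Matching}

Define
\[
L^{\st}(\theta)=\PP_\theta(\mu\text{ is stable}\mid x),\qquad L(\theta)=\PP_\theta(\mu\text{ is college-optimal}\mid x).
\]
Write $\partial_c=\partial/\partial\delta_c$, and let $H=H(\mu,\theta,\delta)$ be the matrix
\begin{equation}\label{eq:H}
H_{cd}=-\sum_{i:\,\mu(i)=c}\frac{\partial_c\sigma_{id}(\theta,\delta)}{\sigma_{ic}(\theta,\delta)},\qquad c,d\in B(\mu).
\end{equation}

\begin{prop}\label{prop:lik}
For every finite market and every matching $\mu$,
\begin{equation}\label{eq:lik}
L^{\st}(\theta)=\int\prod_{c\in B(\mu)}H_{cc}\prod_i\sigma_{i\mu(i)}\,d\delta,\qquad L(\theta)=\int\det H\prod_i\sigma_{i\mu(i)}\,d\delta.
\end{equation}
The integrals run over $[0,\infty)^{B(\mu)}$, with the other cutoffs set to zero. Restricting either integral to a set $\Delta$ gives the probability that, in addition, the cutoffs of $\mu$ lie in $\Delta$.
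\end{prop}

The denominators in \eqref{eq:H} cancel when the integrands are expanded, so no positivity is needed. With two full colleges, $\det H=H_{11}H_{22}-H_{12}H_{21}$. The subtracted term corresponds to the event that each marginal student would go to the other college if rejected. On that event the colleges can exchange the two students, and both gain.

Given a prior density $\pi$, we call $\pi L^{\st}/\int\pi L^{\st}$ the \emph{stability posterior}. It is the target of the sampler in HSS. We call $\pi L/\int\pi L$ the \emph{exact posterior}.

\section{Inference from One Market}\label{sec:inf}

Consider a sequence of markets with $n\to\infty$. The colleges, capacities, and type distributions may all change with $n$. The set $\Theta$ is fixed, compact, and convex, and the true value $\theta_0$ is in its interior. The prior is continuous with $\pi(\theta_0)>0$. Throughout, $a$ and $K$ denote small and large positive constants. They do not depend on $n$, on the agents, or on $x$, and they may change from line to line.

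\subsection{Assumptions}

When colleges are many, most of them must matter little to a given student. We express this through weights, which the researcher does not need to specify.

\begin{assm}\label{a:smooth}
There are nonrandom $\omega_{ic}\in[0,1]$, with $\omega_{i0}=1$ and $\sum_c\omega_{ic}\le K$, such that the following hold for $c\in\bfC\cup\{0\}$ and $d\in\bfC$.

(i) $\sigma_{ic}$ is three times continuously differentiable on $\Theta\times[0,\infty)^C$. A partial derivative of order zero to three that involves the cutoffs of exactly the colleges in $A$ is at most $K\prod_{e\in A\cup\{c\}}\omega_{ie}$ in absolute value. For $\partial_d\sigma_{ic}$, this bound holds with an extra factor $\exp(-\delta_d)$.

(ii) For each $b<\infty$ there is $a_b>0$ such that, on $\Theta\times[0,b]^C$, we have $\sigma_{ic}\ge a_b\omega_{ic}$, and $\partial_d\sigma_{ic}\ge a_b\omega_{ic}\omega_{id}$ for $d\ne c$.
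\end{assm}

The \emph{size} of college $c$ is $n_c=\sum_i\omega_{ic}$, and $m=\min_cn_c$. Note that $C\le Kn/m$.

Two standard specifications with linear indices and bounded covariates satisfy the assumption. The first is the probit model with any nonsingular covariance matrix that is smooth in $\theta$. Here each student has at most $K$ colleges within reach ($\omega_{ic}=1$), and $u_{ic}=-\infty$ for the rest ($\omega_{ic}=0$). This includes fixed $C$. The second is a logit model in which every college may be open to every student. Mean utilities are $\log\omega_{ic}+\tau_{ic}$, and scores have independent normal shocks. If $\lambda_{ic}$ is the probability that $c$ is feasible and $o_{ic}=\omega_{ic}e^{\tau_{ic}}$, then
\[
\sigma_{ic}=\lambda_{ic}o_{ic}\int_0^\infty e^{-y(1+o_{ic})}\prod_{d\ne c}\bigl[1-\lambda_{id}(1-e^{-yo_{id}})\bigr]dy,
\]
with a similar formula for $\sigma_{i0}$. Differentiating the $d$th factor produces the weight $\omega_{id}$.

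Let $D_c(\delta)=\sum_i\EE\,\sigma_{ic}(\theta_0,\delta)$ be expected demand.

\begin{assm}\label{a:market}
There are a set $B\subseteq\bfC$ and vectors $\delta^*,w\in[0,K]^C$ that vanish outside $B$, such that:
(i) $\delta^*_c\ge a$ and $|D_c(\delta^*)-q_c|\le1$ for $c\in B$, while $D_c(\delta^*)\le q_c-an_c$ for $c\notin B$; and
(ii) $w_c\ge1$ and $-\sum_dw_d\,\partial_dD_c(\delta^*)\ge an_c$ for $c\in B$.
\end{assm}

Part (i) says that $\delta^*$ clears the market in expectation and that no college is on the border between being full and having vacancies. For large $m$ it implies $an_c\le q_c\le Kn_c$ on $B$.

Part (ii) is diagonal dominance, and it often holds automatically. For $c\ne d$ in $B$, let $\Pi_{cd}=\partial_cD_d/|\partial_cD_c|$, and let $\Pi_{cc}=0$. The rows of $\Pi$ sum to at most $1-a$ because of the outside option. The vector $w_d=|\partial_dD_d|^{-1}\sum_{k\ge0}\sum_cn_c(\Pi^k)_{cd}$ solves $-\sum_cw_c\partial_cD_d=n_d$, so a multiple of it satisfies (ii) whenever it is bounded. It is bounded if $\omega_{ic}=1/C$ for all pairs. It is also bounded if sizes are comparable and the number of colleges within $k$ links of any college grows at most polynomially in $k$, where two colleges are linked if some student can reach both. The latter case covers fixed $C$ and markets laid out on a map.

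From now on, cutoffs outside $B$ are fixed at zero. Write $\xi=(\theta,\delta)$ and $\xi^*=(\theta_0,\delta^*)$. The Fisher information of independent students facing unknown cutoffs, and its natural scale, are
\[
\cI=\sum_i\EE\sum_{c:\,\omega_{ic}>0}\frac{\nabla\sigma_{ic}\nabla\sigma_{ic}'}{\sigma_{ic}}(\xi^*),\qquad N=\diag\bigl(nI_p,(n_c)_{c\in B}\bigr).
\]

\begin{assm}\label{a:id}
(i) $\cI\succeq aN$. (ii) For every $\bar\rho>0$,
\[
\liminf_{n\to\infty}\ \inf_{|\theta-\theta_0|\ge\bar\rho,\ \delta\in[0,\infty)^B}\ \frac1n\sum_i\EE\sum_c\Bigl(\sqrt{\sigma_{ic}(\theta,\delta)}-\sqrt{\sigma_{ic}(\xi^*)}\Bigr)^2>0 .
\]
\end{assm}

This assumption says that match probabilities identify the parameters, which is the question that HSS study. For an example, suppose each student can reach between one and $K$ colleges. Let $u_{ic}=\alpha+\beta y_{ic}+\epsilon_{ic}$ and $v_{ci}=\gamma z_{ci}+\eta_{ci}$, with independent standard normal shocks, independent uniform covariates, and $\beta,\gamma>0$ on $\Theta$. Then
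\[
\sigma_{i0}=\prod_{c:\,\omega_{ic}=1,\ c\ne0}\bigl[1-\Phi(\alpha+\beta y_{ic})\Phi(\gamma z_{ci}-\delta_c)\bigr].
\]
This is analytic in the covariates, so an identity on their support extends to all values. Sending $y_{id}\to-\infty$ for $d\ne c$ isolates one factor. Sending $z_{ci}\to\infty$ then determines $(\alpha,\beta)$, and $(\gamma,\delta_c)$ follow. The same steps applied to a directional derivative show that each student's information is nonsingular. Compactness, with cutoffs in $[0,\infty]$, makes both conclusions uniform. Summing over students gives Assumption~\ref{a:id}.

\subsection{Efficient Inference with Many Colleges}

Let $V_n=n^{-1}(\cI_{\theta\theta}-\cI_{\theta\delta}\cI_{\delta\delta}^{-1}\cI_{\delta\theta})$. Its eigenvalues lie in $[a,K]$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:id} hold, that $m/\log n\to\infty$, and that the observed matching is college-optimal. Let $\hat\theta$ be the coordinatewise median of the exact posterior. Under $\theta_0$:

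(i) There are statistics $S_n$ with $V_n^{-1/2}S_n\Rightarrow\mathcal N(0,I_p)$ such that, for each $h\in\mathbb R^p$,
\[
\log\frac{L(\theta_0+h/\sqrt n)}{L(\theta_0)}=h'S_n-\tfrac12h'V_nh+o_p(1).
\]

(ii) $\sqrt n(\hat\theta-\theta_0)=V_n^{-1}S_n+o_p(1)$.

(iii) The total variation distance between the posterior and $\mathcal N(\hat\theta,(nV_n)^{-1})$ tends to zero in probability.
\end{thm}

By part (i) and the convolution theorem (van der Vaart, 1998, Chapter 8), no regular estimator has asymptotic variance below $V_n^{-1}$. In particular, the restriction that $\delta^*$ solves the market-clearing equations cannot be used to gain precision. By part (ii), $\hat\theta$ attains the bound. By parts (ii) and (iii), equal-tailed credible intervals have their nominal coverage in the limit. With colleges of size of order $n/C$, the only restriction on their number is $C=o(n/\log n)$.

\subsection{Unknown Equilibrium Selection}

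In a decentralized market the researcher may not know which stable matching was reached. A \emph{selection} is any rule that picks one. It may be random, and it may depend on $\theta_0$ and on all unobserved utilities.

\begin{thm}\label{thm:robust}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:id} hold and that $m/(\sqrt n\log n)\to\infty$. Under any selection, both posteriors are within $o_p(1)$, in total variation, of the exact posterior computed from the college-optimal matching of the same market. Hence parts (ii) and (iii) of Theorem~\ref{thm:main} hold for both.
\end{thm}

The reason is that stable matchings differ in the assignments of $O_p(n\log n/m)$ students. Under the stated condition, these are too few to move the posterior.

\subsection{Practical Issues}

\noindent\textbf{Computation.} The integrals in \eqref{eq:lik} need not be evaluated. Given latent utilities under which $\mu$ is stable, draw an arrow from each full college to the second-best feasible option of its marginal student. The proof of Proposition~\ref{prop:lik} shows that $\mu$ is college-optimal exactly when these arrows contain no cycle. Start a Gibbs sampler for the stability posterior at a state without a cycle, and reject every update of utilities that creates one. This is a Metropolis--Hastings chain for the exact posterior. The update of $\theta$ is unchanged.

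\medskip
\noindent\textbf{Choice of Posterior.} The exact posterior is valid if either the matching is college-optimal and $m\gg\log n$, or $m\gg\sqrt n\log n$. The stability posterior has only the second guarantee, as we now show.

\section{A Market in Which the Stability Posterior Fails}\label{sec:fail}

There are $n/m$ districts, each with $m$ students and two colleges of capacity $\lceil27m/128\rceil$. Students can reach only the colleges in their district. Preferences are
\[
u_{ic}=\theta s_i+\epsilon_{ic},\qquad v_{ci}=z_i+\eta_{ci},
\]
with independent standard normal shocks, $\Theta=[-1,1]$, and $\theta_0=0$. The covariate vector $(s_i,z_i)$ equals $(13,\,1+\Phi^{-1}(3/4))$ or $(-15,\,1+\Phi^{-1}(1/4))$ with equal probability. These values make $\theta$ orthogonal to the cutoffs in $\cI$, which simplifies the calculation.

\begin{prop}\label{prop:fail}
This market satisfies Assumptions~\ref{a:smooth}--\ref{a:id}. Suppose that the observed matching is college-optimal, $m/\log n\to\infty$, and $m/\sqrt n\to0$. Then the stability posterior of $\{\theta\le\theta_0\}$ tends to zero in probability. Hence its equal-tailed credible intervals of any fixed level have coverage tending to zero.
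\end{prop}

The stability likelihood favors values of $\theta$ under which there are many stable matchings. Each district adds a bounded amount to the slope of its logarithm, and the sum overwhelms sampling noise once $C\gg\sqrt n$. By Theorem~\ref{thm:main}, the exact posterior is valid and efficient in the same market.

\section{Concluding Remarks}\label{sec:conc}

One finite matching market is as informative about preferences as the same number of independent students facing unknown cutoffs. The exact likelihood recovers this information even when colleges are nearly as numerous as students, and it requires only a small change to existing samplers.

The asymptotic results have limits. They concern parametric models, and they do not cover bounded capacities, although Proposition~\ref{prop:lik} does. When college sizes lie between $\log n$ and $\sqrt n\log n$, efficient inference under other selections, including the student-optimal one, remains open.

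\appendix
\section*{Appendix}

We use one comparison repeatedly. For cutoff vectors $\delta,\delta'$ and $A=\{c:\delta'_c>\delta_c\}$,
\begin{equation}\label{eq:comp}
\mu_{\delta'}(i)\in A\ \Longrightarrow\ \mu_\delta(i)\in A .
\end{equation}
Otherwise each of the two demands would be feasible at both vectors, and they would coincide.

Two consequences hold for the cutoffs $\delta$ of any stable matching.
\begin{itemize}
\item[(U)] If demand at $\delta^+\ge0$ is below capacity at every college, then $\delta\le\delta^+$.
\item[(L)] If demand at $\delta^-\ge0$ exceeds capacity wherever $\delta_c^->0$, then $\delta\ge\delta^-$.
\end{itemize}
For (U), the colleges with $\delta_c>\delta_c^+$ are full, so by \eqref{eq:comp} their total demand at $\delta^+$ would be at least their total capacity. For (L), the colleges with $\delta_c^->\delta_c$ would have total demand above capacity at $\delta$.

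\begin{proof}[Proof of Proposition~\ref{prop:lik}]
Let $\mu$ be stable with cutoffs $\delta$. For $c\in B(\mu)$, let $i_c$ be the marginal student and $f(c)$ her best feasible option other than $c$. We first show that $\mu$ is college-optimal if and only if $f$ has no cycle.

Suppose $f$ has a cycle. Raise the cutoff of each $c$ on the cycle just enough to exclude $i_c$. These students move to $f(c)$, and no other demand changes. Enrollments are unchanged, so we obtain a stable matching with higher cutoffs.

Conversely, suppose a stable $\mu'$ has cutoffs $\delta'$ with $A=\{c:\delta'_c>\delta_c\}$ nonempty. The colleges in $A$ are full under $\mu'$. By \eqref{eq:comp}, they are full under $\mu$, and the same students are matched in $A$ under both matchings. Thus for $c\in A$ we have $\mu'(i_c)\in A\setminus\{c\}$. This college is feasible for $i_c$ at $\delta$, so she weakly prefers $f(c)$ to it. If $f(c)\notin A$, then $f(c)$ is feasible at $\delta'$ and strictly better than $\mu'(i_c)$, a contradiction. So $f$ maps $A$ into itself and has a cycle.

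Now fix $\mu$, students $i_c\in\mu^{-1}(c)$, and options $f(c)\ne c$. For $d\ne c$, raising $\delta_c$ by $s$ increases $\sigma_{id}$ by the probability of the following event: $v_{ci}\in[\delta_c,\delta_c+s)$, $u_{ic}>u_{id}$, and $d$ is the best feasible option other than $c$. Hence $\partial_c\sigma_{id}$ is the density of $v_{ci}$ at $\delta_c$ on the event that $c$ and $d$ are $i$'s first and second feasible options. Condition on the independent scores $v_{ci_c}=\delta_c$. The remaining requirements concern distinct students. The event that $\mu$ is stable with these marginal students, these second choices, and cutoffs $\delta$ therefore has density
\begin{equation}\label{eq:prod}
\prod_{c\in B(\mu)}\partial_c\sigma_{i_cf(c)}\prod_{i\text{ not marginal}}\sigma_{i\mu(i)} .
\end{equation}
Summing over the $i_c$ gives $\prod_c(-H_{cf(c)})\prod_i\sigma_{i\mu(i)}$, where \eqref{eq:H} is extended to all $d\in\bfC\cup\{0\}$. Since $\sum_d\sigma_{id}=1$, we have $H_{cc}=\sum_{d\ne c}(-H_{cd})$. The sum of $\prod_c(-H_{cf(c)})$ over all $f$ is thus $\prod_cH_{cc}$. By the directed matrix-tree theorem, with the options outside $B(\mu)$ as roots, the sum over acyclic $f$ is $\det H$.
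\end{proof}

\subsection*{Notation and Lemmas}

For a direction $t=(t_\theta,(t_c)_{c\in B})$, set $t_c=0$ for all other options. Write $\partial_t$ for the directional derivative, and let
\[
\|t\|^2=t'Nt,\qquad |t|_{ic}^2=|t_\theta|^2+t_c^2+\sum_d\omega_{id}t_d^2 .
\]
Because $q_c\le Kn_c$ on $B$, every matching satisfies $\sum_i|t|^2_{i\mu(i)}\le K\|t\|^2$. For bounded cutoffs and $\omega_{ic}>0$, Assumption~\ref{a:smooth} gives, for $k=1,2$,
\begin{equation}\label{eq:der}
|\partial_t^k\log\sigma_{ic}|\le K|t|_{ic}^k,\qquad \sum_d\Bigl|\partial_t^k\frac{\partial_c\sigma_{id}}{\sigma_{ic}}\Bigr|\le K|t|_{ic}^k ,
\end{equation}
where the second bound is for $c\in B$. Moreover, $\partial_t^2\log\sigma_{ic}$ changes by at most $Kr|t|^2_{ic}$ when every coordinate of $\xi$ moves by $O(r)$. To verify these bounds, expand into partial derivatives and divide by $\sigma_{ic}\ge a\omega_{ic}$. Each distinct college other than $c$ in a term then contributes its weight. The weights have a bounded sum, and the Cauchy--Schwarz inequality applies.

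Call $\mu$ \emph{admissible} if $B(\mu)=B$ and $\omega_{i\mu(i)}>0$ for all $i$. The second requirement holds almost surely for every demand. Let $\ell_\mu=\sum_i\log\sigma_{i\mu(i)}$. The logarithms of the integrands in \eqref{eq:lik} are
\[
\varphi_\mu=\ell_\mu+\log\det H,\qquad\varphi_\mu^{\st}=\ell_\mu+\sum_{c\in B}\log H_{cc}.
\]
Let $\Theta_\rho=\{|\theta-\theta_0|\le\rho\}$, $\Delta_r=\{\delta:|\delta_c-\delta_c^*|\le rw_c\text{ for all }c\}$, and $\mu^*=\mu_{\delta^*}$. The pairs $(x_i,\mu^*(i))$ are independent across students. Call two assignments $\mu,\mu'$ \emph{$r$-close} if
\[
\sum_{i:\,\mu(i)\ne\mu'(i)}\bigl(|t|^2_{i\mu(i)}+|t|^2_{i\mu'(i)}\bigr)\le Kr\|t\|^2\quad\text{for all }t.
\]
In that case they differ for at most $Krn$ students.

We use the following standard facts (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Let $\nu$ have density proportional to $e^\varphi$ on a convex set, with $\partial_t^2\varphi\le-a\|t\|^2$. If $|\partial_tf|\le\varepsilon\|t\|$ for all $t$, then
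\begin{equation}\label{eq:LC}
\operatorname{Var}_\nu f\le\varepsilon^2/a,\qquad 1\le\EE_\nu e^{f-\EE_\nu f}\le e^{\varepsilon^2/(2a)} .
\end{equation}
Also, marginals of log-concave functions are log-concave (Pr\'ekopa, 1973).

\begin{lem}\label{lem:jac}
For admissible $\mu$ and bounded cutoffs,
\[
\prod_{c\in B}an_c\le\det H\le\prod_{c\in B}H_{cc}\le\prod_{c\in B}Kn_c.
\]
Both $j=\log\det H$ and $j=\sum_c\log H_{cc}$ satisfy $|\partial_tj|\le K\sqrt n\,\|t\|/m$ and $|\partial_t^2j|\le K\|t\|^2/m$.
\end{lem}

\begin{proof}
Assumption~\ref{a:smooth} gives $-H_{c0}\ge aq_c\ge an_c$ and $H_{cc}\le Kn_c$. The first claim follows from the sum over acyclic $f$, which includes the term $f\equiv0$.

Let $M$ be $\diag(n_c)^{-1}H$ or its diagonal part. Its off-diagonal entries are nonpositive and its row sums are at least $a$. Hence $M^{-1}$ is nonnegative with row sums at most $1/a$. Put $b_c^2=n_c^{-1}\sum_{\mu(i)=c}|t|^2_{ic}$, so that $\sum_cb_c^2\le K\|t\|^2/m$. By \eqref{eq:der}, row $c$ of $X_k=(\partial_t^kM)M^{-1}$ has $\ell^1$ norm at most $Kb_c^k$. Now
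\[
\partial_tj=\tr X_1,\qquad\partial_t^2j=\tr X_2-\tr X_1^2 .
\]
We have $|\tr X_1|\le K\sqrt C(\sum_cb_c^2)^{1/2}$ and $|\tr X_2|\le K\sum_cb_c^2$. Write $|(X_1)_{cd}|=Kb_cp_{cd}$ with $p$ substochastic. Since $2b_cb_d\le b_c^2+b_d^2$,
\[
|\tr X_1^2|\le K\sum_{c,d}b_c^2p_{cd}p_{dc}\le K\sum_cb_c^2 .
\]
The bounds follow because $C\le Kn/m$.
\end{proof}

\begin{lem}\label{lem:good}
Let $r\to0$, $mr^2/\log n\to\infty$, and $\rho\le r^2$. There is an event $\cE$, with $\sup_{\theta\in\Theta_\rho}\PP_\theta(\cE^c)\le e^{-amr^2}$ for large $n$, on which every stable matching $\mu$ has these properties:

(a) It is admissible and its cutoffs lie in $\Delta_r$.

(b) It is $r$-close to $\mu^*$.

(c) For $\varphi\in\{\varphi_\mu,\varphi_\mu^{\st}\}$ and all $t$, $|\partial_t^2\varphi+t'\cI t|\le Kr\|t\|^2$ on $\Theta_\rho\times\Delta_{3r}$.
\end{lem}

\begin{proof}
Each of the $O(C)$ events below fails with probability at most $Kne^{-amr^2}$. As $mr^2\gg\log n$, a union bound suffices.

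(a) Demand for $c$ at $\delta^*\pm rw$ is a sum of independent indicators. Its mean is at most $Kn_c$ and equals
\[
D_c(\delta^*)\pm r\sum_dw_d\partial_dD_c(\delta^*)+O(r^2n_c).
\]
By Assumption~\ref{a:market} and Bernstein's inequality, demand at $\delta^*+rw$ is below capacity everywhere, and demand at $\delta^*-rw$ exceeds capacity on $B$. By (U) and (L), all stable cutoffs lie in $\Delta_r$. Almost surely a college is full exactly when its cutoff is positive, so $B(\mu)=B$.

(b) Let $Y_{ic}$ indicate that $i$ demands $c$ at some but not all points of $\Delta_r$, and let $Y_i=\max_{c\in\bfC}Y_{ic}$. Demand for $c$ is monotone in each cutoff. So the conditional mean of $Y_{ic}$ is the difference of $\sigma_{ic}$ between two opposite corners of the box. This gives $\EE Y_{ic}\le Kr\omega_{ic}$ and $\EE Y_i\le Kr$. By Bernstein's inequality,
\begin{equation}\label{eq:Y}
\sum_iY_i\le Krn,\qquad\sum_i(\omega_{ic}Y_i+Y_{ic})\le Krn_c\quad(c\in B).
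\end{equation}
These bounds make the demands at any two points of the box $r$-close.

(c) By Lemma~\ref{lem:jac}, it suffices to treat $\ell_\mu$. Moving $\xi$ to $\xi^*$, and then replacing $\mu$ by $\mu^*$, changes $\partial_t^2\ell_\mu(\xi)$ by at most $Kr\|t\|^2$. Under $\PP_\theta$, the mean of $\partial_t^2\ell_{\mu^*}(\xi^*)$ is $-t'\cI t+O(\rho)\|t\|^2$, since $\sum_{i,c}\omega_{ic}|t|_{ic}^2\le K\|t\|^2$.

It remains to control the sum of the independent matrices
\[
W_i=N^{-1/2}\nabla^2\log\sigma_{i\mu^*(i)}(\xi^*)N^{-1/2}.
\]
Let $U_i$ be the diagonal matrix of the form $t\mapsto|N^{-1/2}t|^2_{i\mu^*(i)}$. Then $-KU_i\preceq W_i\preceq KU_i$, $U_i\preceq(2/m)I$, and $\sum_i\EE U_i\preceq KI$. So $W_i$ has norm at most $K/m$, and $\sum_i\EE W_i^2\preceq(K/m)I$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), the norm of $\sum_i(W_i-\EE W_i)$ exceeds $r$ with probability at most $2(p+C)e^{-amr^2}$.
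\end{proof}

Fix a sequence $r_0\to0$ with $mr_0^2/\log n\to\infty$. Probabilities are under $\theta_0$ unless indicated otherwise.

\begin{lem}\label{lem:far}
For each fixed $\bar\rho>0$ there is $a>0$ such that, with probability tending to one, every stable $\mu$ satisfies $\sup_{|\theta-\theta_0|\ge\bar\rho}L^{\st}(\theta)\le\exp(\ell_\mu(\xi^*)-an)$.
\end{lem}

\begin{proof}
Fix a small $\zeta>0$. Partition $\{\theta\in\Theta:|\theta-\theta_0|\ge\bar\rho\}$ into finitely many sets of diameter at most $\zeta$. Partition $[0,\infty)$ into finitely many intervals on which $e^{-\delta_c}$ varies by at most $\zeta$. This yields $e^{O(C)}=e^{o(n)}$ product cells for $\xi$. Choose a point $\xi^\circ$ in each.

By monotonicity and Assumption~\ref{a:smooth}(i), for any $\theta$ in a cell, the probability that $i$ demands $c$ at some cutoff in the cell is at most $\bar\sigma_{ic}=\sigma_{ic}(\xi^\circ)+K\zeta\omega_{ic}$. Let $R_{ic}=\bar\sigma_{ic}/\sigma_{ic}(\xi^*)$. For admissible $\mu$ and $|\theta-\theta_0|\ge\bar\rho$, independence gives
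\[
L^{\st}(\theta)\le e^{\ell_\mu(\xi^*)}\sum_{\text{cells}}\prod_iR_{i\mu(i)} .
\]
For fixed $\zeta$, the $R_{ic}$ are bounded above and away from zero. By Lemma~\ref{lem:good}(b) with radius $r_0$, replacing $\mu$ by $\mu^*$ in each product costs a factor $e^{o(n)}$.

Let $h_i^2$ be the $i$th summand in Assumption~\ref{a:id}(ii), evaluated at $\xi^\circ$. For small enough $\zeta$,
\[
\EE\prod_iR_{i\mu^*(i)}^{1/2}=\prod_i\EE\sum_c\sqrt{\bar\sigma_{ic}\sigma_{ic}(\xi^*)}\le\prod_i\bigl(1-\tfrac12h_i^2+K\sqrt\zeta\bigr)\le e^{-an}.
\]
Markov's inequality and a union bound over cells finish the proof.
\end{proof}

\paragraph{Choice of radii.} By \eqref{eq:der}, $\ell_\mu(\theta,\delta)\ge\ell_\mu(\xi^*)-K(r_0+|\theta-\theta_0|)n$ for $\delta\in\Delta_{r_0}$. By Lemma~\ref{lem:jac}, $\int_{\Delta_{r_0}}\det H\ge\prod_c(ar_0n_c)\ge1$. Hence
\begin{equation}\label{eq:low}
\int_{\Delta_{r_0}}e^{\varphi_\mu(\theta,\delta)}d\delta\ge\exp\bigl(\ell_\mu(\xi^*)-K(r_0+|\theta-\theta_0|)n\bigr).
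\end{equation}
Combining this with Lemma~\ref{lem:far}, we can let $\rho\to0$ so slowly that $\rho\sqrt n\to\infty$ and, with probability tending to one, every stable matching satisfies
\begin{equation}\label{eq:far}
\sup_{\theta\notin\Theta_\rho}L^{\st}(\theta)\le e^{-\sqrt n}L(\theta_0).
\end{equation}
Let $r\to0$ be any sequence with $r\ge\max(r_0,\sqrt\rho)$, and let $\cE$ be the event of Lemma~\ref{lem:good}.

For $\Lambda\in\{L,L^{\st}\}$, let $\Lambda_\circ(\theta)$ be its integral over $\Delta_{2r}$, and let $T_\Lambda(\theta)$ be its integral outside $\Delta_r$. The \emph{local posterior} has density proportional to $\Lambda_\circ$ on $\Theta_\rho$. On $\cE$ it is log-concave for large $n$, by Lemma~\ref{lem:good}(c) and Assumption~\ref{a:id}(i). Suppose that
\begin{equation}\label{eq:tail}
T_\Lambda(\theta_0)+\int_{\Theta_\rho}T_\Lambda(\theta)\,d\theta=o_p(n^{-p})\,\Lambda(\theta_0).
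\end{equation}
The $\theta$-gradient of the log integrand is $O(n)$, so $\int_{\Theta_\rho}\Lambda_\circ\ge an^{-p}\Lambda_\circ(\theta_0)$. By \eqref{eq:far}, \eqref{eq:tail}, and continuity of $\pi$, the posterior and the local posterior are then within $o_p(1)$ in total variation.

\subsection*{Proofs of the Results on Inference}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: localization.} Given $x$, the observed matching has probability $L(\theta_0)$. Summing over admissible matchings and using Proposition~\ref{prop:lik}, we get, for $\theta\in\Theta_\rho$,
\begin{equation}\label{eq:com}
\EE\Bigl[1\{\mu\text{ admissible}\}\frac{T_L(\theta)}{L(\theta_0)}\Bigr]\le\PP_\theta(\cE^c)\le e^{-amr^2}.
\end{equation}
The right side vanishes faster than any power of $n$. So \eqref{eq:tail} holds by Fubini's theorem and Markov's inequality.

\emph{Step 2: quadratic expansion.} Fix $h$. Let $\theta_h=\theta_0+h/\sqrt n$ and
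\[
t(h)=n^{-1/2}\bigl(h,\,-\cI_{\delta\delta}^{-1}\cI_{\delta\theta}h\bigr).
\]
Then $t(h)'\cI t(h)=h'V_nh$, so $\|t(h)\|=O(1)$ by Assumption~\ref{a:id}(i). Each cutoff coordinate of $t(h)$ is therefore $O(m^{-1/2})=o(r)$. Also, $s'\cI t(h)=0$ for every direction $s$ with $s_\theta=0$.

Let $\cG$ be the set of data $(x,\mu)$ for which $\mu$ is admissible and satisfies Lemma~\ref{lem:good}(c). On $\cG$, define $S(\delta)\in\mathbb R^p$ by $h'S(\delta)=\partial_{t(h)}\varphi_\mu(\theta_0,\delta)$. Uniformly on $\cG$ and over $\delta\in\Delta_{2r}$, part (c) gives
\begin{align}
\varphi_\mu\bigl((\theta_0,\delta)+t(h)\bigr)-\varphi_\mu(\theta_0,\delta)&=h'S(\delta)-\tfrac12h'V_nh+O(r),\label{eq:taylor}\\
|\partial_s\,h'S(\delta)|&\le Kr|h|\,\|s\|\qquad\text{if }s_\theta=0.\label{eq:flat}
\end{align}
The second line uses polarization and $s'\cI t(h)=0$.

Let $\nu$ have density proportional to $e^{\varphi_\mu(\theta_0,\cdot)}$ on $\Delta_{2r}$. Put $S_n=\EE_\nu S(\delta)$ on $\cG$ and $S_n=0$ elsewhere. Define
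\[
Q_h(x,\mu)=1_{\cG}\int_{\Delta_{2r}}\exp\varphi_\mu\bigl((\theta_0,\delta)+t(h)\bigr)\,d\delta .
\]
By \eqref{eq:taylor}, \eqref{eq:flat}, and \eqref{eq:LC},
\begin{equation}\label{eq:Q}
Q_h=Q_0\exp\bigl(h'S_n-\tfrac12h'V_nh+O(r)\bigr),
\end{equation}
where the remainder is bounded uniformly over the data.

\emph{Step 3: the law of the score.} By Proposition~\ref{prop:lik}, on $\cG$ the quantity $Q_h$ is the conditional probability under $\theta_h$ that $\mu$ is college-optimal with cutoffs in a translate of $\Delta_{2r}$. This translate contains $\Delta_r$ for large $n$. By Lemma~\ref{lem:good}, the total mass of $Q_h$, summed over $\mu$ and integrated over $x$, tends to one. In particular, $Q_0$ is within $o(1)$ of the law of the data in total variation. Integrating \eqref{eq:Q} gives
\[
\int e^{h'S_n}\,dQ_0=(1+o(1))\,e^{h'V_nh/2}\qquad\text{for every }h.
\]
It suffices to work along subsequences on which $V_n\to V$. Convergence of moment generating functions then gives $S_n\Rightarrow\mathcal N(0,V)$.

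On $\cG$, both $L(\theta_h)$ and $L_\circ(\theta_h)$ differ from $Q_h$ by at most $T_L(\theta_h)$. This is $o_p(Q_0)$ by \eqref{eq:com}. So \eqref{eq:Q} proves part (i), and the same expansion holds for $L_\circ$.

\emph{Step 4: the posterior.} The function $f_n(h)=\log L_\circ(\theta_h)-\log L_\circ(\theta_0)$ is concave on $\{|h|\le\rho\sqrt n\}$. For each $h$, $f_n(h)-h'S_n\to-h'Vh/2$ in probability. By the convexity lemma (Pollard, 1991), the convergence is uniform on compact sets. Since $S_n$ is tight, for large $b$ we have $f_n\le-ab^2$ on $\{|h|=b\}$ with probability close to one. Concavity and $f_n(0)=0$ then give $f_n(h)\le-ab|h|$ for $|h|\ge b$. Therefore
\[
\int\bigl|e^{f_n(h)}1\{|h|\le\rho\sqrt n\}-e^{h'S_n-h'V_nh/2}\bigr|\,dh=o_p(1).
\]
By Step 1, the posterior of $h$ is within $o_p(1)$ of $\mathcal N(V_n^{-1}S_n,V_n^{-1})$ in total variation. Its coordinatewise median is thus $V_n^{-1}S_n+o_p(1)$. Parts (ii) and (iii) follow.
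\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Now $C\log n=o(m)$, so we can choose $r$ with $C\log n=o(mr^2)$.

\emph{Step 1: localization.} Given $x$, any selection picks $\mu$ with probability at most $L^{\st}(\theta_0)$. A market has at most $(n+1)^C$ stable matchings, since each is determined by its cutoffs. Arguing as in \eqref{eq:com},
\[
\EE\Bigl[1\{\mu\text{ admissible}\}\frac{T_{L^{\st}}(\theta)}{L^{\st}(\theta_0)}\Bigr]\le(n+1)^C\,\PP_\theta(\cE^c)\le e^{-amr^2}.
\]
This gives \eqref{eq:tail} for $L^{\st}$. It also gives \eqref{eq:tail} for $L$, because $T_L\le T_{L^{\st}}$ and, by Lemma~\ref{lem:jac}, $L_\circ\ge e^{-KC}L_\circ^{\st}$.

\emph{Step 2: all stable matchings are close.} Let $\bar\mu$ be college-optimal, with cutoffs $\bar\delta$. Let $s=K_1\log n/m$ for a large constant $K_1$. We show that, with probability tending to one, every stable matching is $s$-close to $\bar\mu$.

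For $c\in B$, define, at $\theta_0$,
\[
k_{ic}(e,\delta)=\begin{cases}w_c\,\partial_c\sigma_{ie}/\sigma_{ie},&e\ne c,\\ -\sum_{d\ne c}w_d\,\partial_d\sigma_{ic}/\sigma_{ic},&e=c.\end{cases}
\]
It is bounded by $K(\omega_{ic}+1\{e=c\})$, and it varies over $\Delta_r$ by at most $r$ times such a bound. The sum $\sum_ik_{ic}(\mu^*(i),\delta^*)$ has independent terms, variance $O(n_c)$, and mean $-\sum_dw_d\partial_dD_c(\delta^*)\ge an_c$. On $\cE$, replacing $(\mu^*,\delta^*)$ by $(\bar\mu,\bar\delta)$ changes it by $O(rn_c)$. So by Bernstein's inequality, with probability tending to one, $\bar\mu$ is admissible, $\bar\delta\in\Delta_r$, and
\begin{equation}\label{eq:drift}
\sum_ik_{ic}(\bar\mu(i),\bar\delta)\ge an_c\quad\text{for all }c\in B .
\end{equation}

Condition on such a value of $(x,\bar\mu,\bar\delta)$, on the marginal students, and on their second choices. By the product form \eqref{eq:prod}, students remain independent. A nonmarginal student is conditioned only on her demand $e=\bar\mu(i)$ at $\bar\delta$. Define $Y_{ic}$ and $Y_i$ as in Lemma~\ref{lem:good}, but for the box $[\bar\delta-sw,\bar\delta]$. Let
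\[
Z_{ic}=1\{\mu_{\bar\delta-sw}(i)=c\}-1\{\bar\mu(i)=c\},\qquad\text{so that }|Z_{ic}|\le Y_{ic}.
\]

Consider a nonmarginal student and $c\ne e$. The conditional probability that $Y_{ic}=1$ is the relative fall in $\sigma_{ie}$ when $\delta_c$ alone is lowered by $sw_c$. It equals $sk_{ic}(e,\bar\delta)+O(s^2\omega_{ic})$. The probability that $Y_{ic}=Y_{id}=1$ for another $d\ne e$ is a relative second difference of $\sigma_{ie}$, and is $O(s^2\omega_{ic}\omega_{id})$. She ends at $c$ if $Y_{ic}=1$ and there is no such $d$. She leaves $e$ exactly when $Y_{ic}=1$ for some $c\ne e$. Hence, for every $c\in B$,
\begin{gather*}
\EE Y_i\le Ks,\qquad\EE Y_{ic}\le Ks(\omega_{ic}+1\{e=c\}),\\
\EE Z_{ic}=sk_{ic}(e,\bar\delta)+O(s^2)(\omega_{ic}+1\{e=c\}).
\end{gather*}

A student who is marginal at $c$ with second choice $d$ moves only if a third college that she prefers to $d$ becomes feasible. The conditional probability of this is the relative fall in $\partial_c\sigma_{id}$ when the other cutoffs are lowered. It is $O(s)$ by Assumption~\ref{a:smooth}. There are at most $C=o(m)$ marginal students, so they contribute $o(sn_c)$ to the sums below.

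By \eqref{eq:drift}, $\sum_i\EE Z_{ic}\ge asn_c$ and $\sum_i\EE(\omega_{ic}Y_i+Y_{ic})\le Ksn_c$, with $a$ and $K$ independent of $K_1$. By Bernstein's inequality, outside an event of conditional probability $KCe^{-asm}$, we have $\sum_iZ_{ic}>0$ for all $c\in B$, and \eqref{eq:Y} holds with $s$ in place of $r$. This probability vanishes for large $K_1$. By (L), all stable cutoffs then lie in $[\bar\delta-sw,\bar\delta]$, and the claim follows.

\emph{Step 3: comparison of the posteriors.} Let $\mu$ be the selected matching, and let $f=\varphi-\varphi_{\bar\mu}$ with $\varphi\in\{\varphi_\mu,\varphi_\mu^{\st}\}$. At most $Ksn$ students have different matches. By \eqref{eq:der}, Step 2, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:jac},
\[
|\partial_tf|\le K\bigl(s\sqrt n+\sqrt n/m\bigr)\|t\|=o(1)\|t\|\quad\text{on }\Theta_\rho\times\Delta_{2r}.
\]
Apply \eqref{eq:LC} to $f$ and $2f$ under the law proportional to $e^{\varphi_{\bar\mu}}$ on this set. It shows that the density ratio $e^f/\EE e^f$ tends to one in mean square. The two joint laws of $(\theta,\delta)$ are thus within $o(1)$ in total variation, and so are their $\theta$-marginals. These marginals are the local posteriors. Step 1 and Theorem~\ref{thm:main} complete the proof.
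\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
\emph{Step 1: the assumptions.} Label the colleges of a district $1$ and $2$. Let $y_c=\Phi(\theta s_i)\Phi(z_i-\delta_c)$ be the probability that $c$ is feasible and acceptable to $i$. Then
\[
\sigma_{i1}=y_1(1-y_2/2),\qquad\sigma_{i2}=y_2(1-y_1/2),\qquad\sigma_{i0}=(1-y_1)(1-y_2).
\]
Assumption~\ref{a:smooth} holds with $n_c=m$. Take $B=\bfC$ and $\delta^*_c=w_c=1$. At $\xi^*$, the two student types have $y=3/8$ and $y=1/8$, so $\sigma_{i1}$ equals $39/128$ and $15/128$. Since $y-y^2/2$ is increasing in $y$, Assumption~\ref{a:market} holds.

The map $(y_1,y_2)\mapsto(\sigma_{i1},\sigma_{i2})$ is injective with nonsingular Jacobian on $[0,1)^2$. A change in $\theta$ moves $y_c$ in opposite directions for the two types, while a change in $\delta_c$ moves it in the same direction. So $(\theta,\delta_1,\delta_2)$ is identified in each district, with nonsingular information. Compactness of $\Theta\times[0,\infty]^2$ gives Assumption~\ref{a:id}.

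Along $y_1=y_2=y$, a student's information for $y$ is $4/[y(2-y)]$. At $\xi^*$, $\partial y/\partial\theta$ is proportional to $s_iy$, and the derivative of $y$ in the common cutoff is the same for both types. By symmetry of the two colleges, $\cI_{\theta\delta_c}$ is therefore proportional to
\[
\frac{13}{2-3/8}-\frac{15}{2-1/8}=0 .
\]
Hence $t(h)=(h/\sqrt n,0)$ in the proof of Theorem~\ref{thm:main}.

\emph{Step 2: localization.} The likelihood $L^{\st}$ is a product over districts. Fix $\bar r>0$. Apply the proof of Lemma~\ref{lem:far} to one district, with cells covering all $\theta\in\Theta$ and all cutoffs outside $\Delta_{\bar r}$. Apply \eqref{eq:low} to the same district. On the event of Lemma~\ref{lem:good} with radius $r_0$, and outside a further event of probability $e^{-am}$, the district's integral outside $\Delta_{\bar r}$ is at most $e^{-am}$ times its integral inside. This holds uniformly over $\Theta_\rho$.

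Since $ne^{-am}\to0$, we may take a union bound and multiply over districts. Letting $r\to0$ slowly enough, we get $L^{\st}=(1+o_p(1))L_\circ^{\st}$ uniformly on $\Theta_\rho$. In view of \eqref{eq:far}, it suffices to study the local posterior.

\emph{Step 3: the extra slope.} Let $\psi=\varphi_\mu^{\st}-\varphi_\mu$. It is the sum over districts of $-\log(1-P_{12}P_{21})$, where $P_{cd}=-H_{cd}/H_{cc}$. By \eqref{eq:H}, $P_{12}$ is a weighted average of $y_2/(2-y_2)$ over the students of college~1. The weights are $\Phi'(z_i-\delta_1)/\Phi(z_i-\delta_1)$ and do not depend on $\theta$.

By Lemma~\ref{lem:good}(b) and Hoeffding's inequality, with probability tending to one, every college enrolls the two types in the ratio $39:15$, up to $O(r)$. Their total weights are then in the ratio $13:15$, up to $O(r)$. At $\xi^*$, the values of $y/(2-y)$ are $3/13$ and $1/15$. Their $\theta$-derivatives are $96\Phi'(0)/13$ and $-32\Phi'(0)/15$. So, uniformly on $\Theta_\rho\times\Delta_{2r}$,
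\[
P_{12}=\tfrac17+O(r),\qquad\partial P_{12}/\partial\theta=\tfrac{16}{7}\Phi'(0)+O(r),
\]
and likewise for $P_{21}$. It follows that $\partial\psi/\partial\theta\ge an/m$ on this set.

For $\lambda\in[0,1]$, let $\nu_\lambda$ be proportional to $\exp(\varphi_\mu+\lambda\psi)$ on $\{\theta_0\}\times\Delta_{2r}$. By Lemma~\ref{lem:good}(c), \eqref{eq:LC} applies to each $\nu_\lambda$. Together with \eqref{eq:flat} and Lemma~\ref{lem:jac}, it gives
\[
\Bigl|\frac{d}{d\lambda}\EE_{\nu_\lambda}S\Bigr|=|\operatorname{Cov}_{\nu_\lambda}(S,\psi)|\le Kr\sqrt n/m .
\]
Let $f(h)=\log L_\circ^{\st}(h/\sqrt n)$. By Jensen's inequality under $\nu_1$ and \eqref{eq:taylor},
\[
f(1)-f(0)\ge S_n-K+(a-Kr)\sqrt n/m .
\]
The right side tends to infinity in probability, because $S_n$ is tight. When $f(1)>f(0)$, concavity gives $\int_{h\le0}e^f\le e^{f(0)}/(f(1)-f(0))$ and $\int_0^1e^f\ge e^{f(0)}$. The local posterior of $\{\theta\le0\}$ therefore tends to zero in probability.
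\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, N. and P. Somaini (2018): ``Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism,'' \emph{Econometrica}, 86, 391--444.

Agarwal, N. and P. Somaini (2025): ``Demand Analysis under Latent Choice Constraints,'' NBER Working Paper 29993, revised.

Arellano, M. and S. Bonhomme (2009): ``Robust Priors in Nonlinear Panel Data Models,'' \emph{Econometrica}, 77, 489--536.

Azevedo, E. M. and J. D. Leshno (2016): ``A Supply and Demand Framework for Two-Sided Matching Markets,'' \emph{Journal of Political Economy}, 124, 1235--1268.

Bobkov, S. G. and M. Ledoux (2000): ``From Brunn--Minkowski to Brascamp--Lieb and to Logarithmic Sobolev Inequalities,'' \emph{Geometric and Functional Analysis}, 10, 1028--1052.

Brascamp, H. J. and E. H. Lieb (1976): ``On Extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler Theorems,'' \emph{Journal of Functional Analysis}, 22, 366--389.

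Diamond, W. and N. Agarwal (2017): ``Latent Indices in Assortative Matching Models,'' \emph{Quantitative Economics}, 8, 685--728.

Fack, G., J. Grenet, and Y. He (2019): ``Beyond Truth-Telling: Preference Estimation with Centralized School Choice and College Admissions,'' \emph{American Economic Review}, 109, 1486--1529.

Gale, D. and L. Shapley (1962): ``College Admissions and the Stability of Marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

Hahn, J. and W. Newey (2004): ``Jackknife and Analytical Bias Reduction for Nonlinear Panel Models,'' \emph{Econometrica}, 72, 1295--1319.

He, Y., S. Sinha, and X. Sun (2024): ``Identification and Estimation in Many-to-One Two-Sided Matching without Transfers,'' \emph{Econometrica}, 92, 749--774; arXiv:2104.02009.

Irving, R. W. and P. Leather (1986): ``The Complexity of Counting Stable Marriages,'' \emph{SIAM Journal on Computing}, 15, 655--667.

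Kim, T., J. Schwartz, K. Song, and Y.-J. Whang (2019): ``Monte Carlo Inference on Two-Sided Matching Models,'' \emph{Econometrics}, 7, 16.

Knuth, D. E. (1976): \emph{Mariages stables}, Presses de l'Universit\'e de Montr\'eal.

Lancaster, T. (2002): ``Orthogonal Parameters and Panel Data,'' \emph{Review of Economic Studies}, 69, 647--666.

Logan, J. A., P. D. Hoff, and M. A. Newton (2008): ``Two-Sided Estimation of Mate Preferences for Similarities in Age, Education, and Religion,'' \emph{Journal of the American Statistical Association}, 103, 559--569.

Mauras, S. (2020): ``Two-Sided Random Matching Markets: Ex-Ante Equivalence of the Deferred Acceptance Procedures,'' arXiv:2005.08584.

Menzel, K. (2015): ``Large Matching Markets as Two-Sided Demand Systems,'' \emph{Econometrica}, 83, 897--941.

Neyman, J. and E. L. Scott (1948): ``Consistent Estimates Based on Partially Consistent Observations,'' \emph{Econometrica}, 16, 1--32.

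Pittel, B. (1989): ``The Average Number of Stable Matchings,'' \emph{SIAM Journal on Discrete Mathematics}, 2, 530--549.

Pollard, D. (1991): ``Asymptotics for Least Absolute Deviation Regression Estimators,'' \emph{Econometric Theory}, 7, 186--199.

Pr\'ekopa, A. (1973): ``On Logarithmic Concave Measures and Functions,'' \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

Schwartz, J. and K. Song (2024): ``The Law of Large Numbers for Large Stable Matchings,'' \emph{Journal of Econometrics}, 241, 105742.

S\o rensen, M. (2007): ``How Smart Is Smart Money? A Two-Sided Matching Model of Venture Capital,'' \emph{Journal of Finance}, 62, 2725--2762.

Tropp, J. A. (2012): ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.

Tutte, W. T. (1948): ``The Dissection of Equilateral Triangles into Equilateral Triangles,'' \emph{Proceedings of the Cambridge Philosophical Society}, 44, 463--482.

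van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\endgroup
\end{document}
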